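# Moreau Envelope ADMM Converges Linearly on Almost Every Decentralized Weakly Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a smoothed analysis of the decentralized alternating direction method of multipliers (ADMM) and its Moreau envelope variant (MADM). The local functions are arbitrary weakly convex functions, subject to a random shift and a random linear term of size $\delta$. No smoothness, semialgebraicity, error bound, or Kurdyka–Łojasiewicz inequality is assumed. We prove that, with probability $1-p$, the unmodified method converges linearly to a stationary point for every fixed penalty above a threshold known in advance. For $L$ agents and $N$ variables, of which $m$ carry the non-convexity, the threshold is $(NL/\delta)^{O(m+1)}p^{-6}$. Convergence therefore holds on almost every coercive weakly convex problem. For non-smooth convex problems, accuracy $\epsilon$ is reached in $\mathrm{poly}(N,L,1/\delta,1/p)\log(1/\epsilon)$ rounds. A two-agent construction shows that the exponential dependence on $m$ is necessary.

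## I. Introduction

Networks of sensors and computing devices often have to fit one model to data that cannot leave the devices. Each agent then knows a single term of the objective and communicates only with its neighbors. Methods with constant parameters are attractive here because the agents need no common schedule.

The usual choices are subgradient methods [2] and ADMM [3]. On convex problems, ADMM has a sublinear rate in general [4] and a linear rate under conditions such as smoothness and strong convexity [5]. On non-convex problems, the standard analyses use a Lipschitz gradient to bound the change in the dual variables [6], [7].

Many losses, including that of robust phase retrieval, are weakly convex and non-smooth. They can be handled by decreasing step sizes [8], an increasing penalty [9], or an inner loop [10]. Building on [11], Mirzaeifard, Venkategowda, Jung, and Werner [1] introduced MADM. They stated that it converges with constant parameters for all weakly convex local functions, and they observed fast convergence numerically. As shown below, that statement is false in full generality.

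Existing guarantees for constant parameters need more structure. Zhang and Luo [12] treat polyhedral constraints with a modified iteration. The closest work is by Lin, Yang, Chen, and Ma [13], who prove that fixed-penalty ADMM has stationary cluster points when the subdifferential graph satisfies a subtransversality condition. They obtain convergence and rates under an additional Kurdyka–Łojasiewicz (KL) inequality, and give counterexamples when subtransversality is weakened. Their penalty threshold depends on the regularity constants of the instance, and even convex functions need not satisfy a KL inequality [14].

We show that a small amount of noise in the data replaces all such hypotheses, in the sense of smoothed analysis [15]. Theorem 1 gives a penalty threshold and a linear rate that are uniform over all normalized weakly convex functions and all connected networks. Corollary 1 deduces convergence on almost every instance. Theorem 2 shows that the threshold must be exponential in the number of non-convex variables. The main new tool is Lemma 2, a quantitative error bound between any two approximately stationary points.

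Several ingredients have precedents. Shifts and linear terms are the classical perturbations in genericity results for smooth [16] and semialgebraic [17] problems. For monotone problems, qualitative linear convergence of the proximal point method under almost every perturbation follows from [18], [19]. Polynomial smoothed rates for first-order methods are known for matrix games [20]. We use the bounded variation of monotone maps [21] and the maximal inequality of [22]. Our residual estimate adapts [4]. Adding a squared residual to the Lagrangian appears in [7], [13], and [13] also controls the dual ascent cumulatively.

***Mathematical Notations***: The norm $\|\cdot\|$ is Euclidean, $B(x,\epsilon)$ is a closed ball, and $|\Omega|$ is the Lebesgue measure of a region $\Omega$. The proximal operator is $\mathrm{Prox}_h(w;\gamma)=\arg\min_x\{h(x)+\|x-w\|^2/(2\gamma)\}$. The projection $\Pi$ keeps the first $m$ coordinates of a vector, and its range is identified with $\mathbb R^m$. The letter $C\ge1$ denotes a quantity of the form $c_\eta(NL)^{c}$, where $c$ is absolute and $c_\eta$ depends only on the relaxation parameter $\eta$. Its value may change between occurrences.

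## II. Problem formulation

Let $L$ agents communicate over an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ has neighbors $\mathcal N_i$ and a nominal objective $f_i:\mathbb R^N\to\mathbb R$. Put $F=\sum_i f_i$.

**Definition 1.** A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial f(x)$ consists of the vectors $g$ such that, for all $x'$,
$$f(x')\ge f(x)+\langle g,x'-x\rangle-\tfrac\rho2\|x'-x\|^2 .$$

The nominal functions and the graph may be chosen adversarially. A perturbation $\theta_*=(a,b_1,\dots,b_L)\in\mathbb R^n$, with $n=N(L+1)$, is then drawn once, and the agents solve
$$\min_x\ \tilde F(x)=\sum_{i=1}^L\tilde f_i(x),\qquad \tilde f_i(x)=f_i(x+b_i)-\tfrac1L\langle a,x\rangle. \tag{1}$$
In phase retrieval, for example, $b_i$ adds a small offset to the linear measurement of sensor $i$. A point $x$ is stationary if $0\in\partial\tilde F(x)=\sum_i\partial\tilde f_i(x)$.

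As in [1], introduce a copy $x_i$ at each agent and a variable $z_e$ on each edge $e=\{i,j\}$, and require $x_i=z_e=x_j$. With $X=(x_i)_i$, $Z=(z_e)_e$, and $w=(X,Z)$, problem (1) becomes
$$\min_w\ \varphi(w)=\sum_i\tilde f_i(x_i)\quad\text{subject to}\quad Kw:=AX-BZ=0. \tag{2}$$
Here $(AX)_e=(x_i,x_j)$ and $(BZ)_e=(z_e,z_e)$. On a connected graph, $I\preceq A^{T}A\preceq LI$ and $B^{T}B=2I$, and $\ker K$ consists of the vectors whose blocks are all equal.

## III. Moreau envelope ADMM

MADM minimizes the proximal augmented Lagrangian
$$\varphi(w)+\langle\lambda,Kw\rangle+\frac\sigma2\|Kw\|^2+\frac{\sigma\tau}2\|Z-\beta\|^2$$
over $X$ and then over $Z$, and afterwards updates $\beta$ and $\lambda$. In the notation of [1], $\sigma=\rho_\lambda$ and $\tau=\rho_\beta/\rho_\lambda$. We allow $\tau\in[0,2]$ and $\eta\in(0,2)$, which includes the range used there. The choice $\tau=0$ is ordinary decentralized ADMM.

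**Algorithm 1 (MADM [1]).** Given $Z^0,\beta^0,\lambda^0$, repeat the following for all agents $i$ and edges $e=\{i,j\}$:
$$\begin{aligned}
x_i^{k+1}&=\mathrm{Prox}_{\tilde f_i}\Big(\tfrac1{|\mathcal N_i|}\textstyle\sum_{e\ni i}\big(z_e^k-\lambda_{e,i}^k/\sigma\big);\ \tfrac1{\sigma|\mathcal N_i|}\Big),\\
z_e^{k+1}&=\frac{x_i^{k+1}+x_j^{k+1}+\tau\beta_e^k+(\lambda_{e,i}^k+\lambda_{e,j}^k)/\sigma}{2+\tau},\\
\beta_e^{k+1}&=\beta_e^k+\eta\,(z_e^{k+1}-\beta_e^k),\\
\lambda_{e,i}^{k+1}&=\lambda_{e,i}^k+\sigma\,(x_i^{k+1}-z_e^{k+1}).
\end{aligned}$$

Each iteration takes one communication round.

The analysis in [1, Lemma 2] bounds $\lambda^{k+1}-\lambda^k$ by successive differences of $Z$ and $\beta$. However, the $Z$-update controls only the sums $\lambda_{e,i}+\lambda_{e,j}$. For two agents with objectives $(x\mp1)^2/2$ and zero initialization, $Z^k=\beta^k=0$ for all $k$, whereas $\lambda^k_{e,1}=1-(1+\sigma)^{-k}$. A different bound on the dual variables is therefore needed.

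## IV. Convergence proof

We work under three assumptions.

**Assumption 1.** The graph $\mathcal G$ is connected and $L\ge2$.

**Assumption 2.** Each $f_i$ is 1-Lipschitz on $B(0,4)$, and $f_i+\frac12\|\Pi\,\cdot\|^2$ is convex, where $0\le m\le N$.

**Remark.** The case $m=0$ is convex optimization. For $m=N$, Assumption 2 is only a choice of units. Given finite weakly convex functions, a center $x_0$, and a radius $D$, the functions $f_i(x_0+D\,\cdot)/c$ satisfy it for large $c$. This rescaling preserves the MADM iteration, with penalty $\sigma D^2/c$.

**Assumption 3.** The perturbation $\theta_*$ is uniform on $[-\delta,\delta]^n$, where $0<\delta\le1/N$.

Lemmas 1 and 2 show that, for most perturbations, approximately stationary points with close primal parts also have close dual parts. This limits the net movement of the multipliers over a window of $J$ iterations, while the primal descent grows in proportion to $J$. Lemmas 3–5 turn this into a sufficient decrease condition over windows.

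For a set-valued map $T$, let $\mathrm{osc}(\xi,\epsilon)$ be the diameter of $T(B(\xi,\epsilon))$.

**Lemma 1.** *Let $T$ be maximal monotone on $\mathbb R^n$ with range in $B(0,\Lambda)$. Let $\Omega$ be a closed box with all half-sides at least $\delta$, and let $t>0$. The set of $\xi\in\Omega$ such that $\mathrm{osc}(\xi,\epsilon)>t\epsilon$ for some $\epsilon>0$ lies in a Borel set $\mathcal Z$ with*
$$|\mathcal Z|\le \frac{c\,n^5\Lambda}{\delta t}\,|\Omega|,$$
*where $c$ is absolute.*

*Proof.* We may assume $t\ge16n^5\Lambda/\delta$. A maximal monotone map with bounded range has full domain [23] and is single-valued and continuous almost everywhere [21]. Its mollifications $T_h$ are smooth, monotone, and bounded by $\Lambda$.

Let $\Omega_1$ be $\Omega$ with its half-sides increased by $\delta/n$, and put $s=\delta/(n\Lambda)$. The map $I+sT_h$ is injective and sends $\Omega_1$ into a box of measure at most $e^2|\Omega|$. Monotonicity gives
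$$\|(I+sDT_h)v\|^2\ge\|v\|^2+s^2\|DT_hv\|^2 .$$
All singular values of $I+sDT_h$ are thus at least 1, and its determinant is at least $s\|DT_h\|$ in absolute value. Changing variables yields $\int_{\Omega_1}\|DT_h\|\le e^2n\Lambda|\Omega|/\delta$. Let $\mu$ be a weak limit point of the measures $\|DT_h\|\,d\xi$ on $\Omega_1$. Its total mass obeys the same bound.

Suppose $\xi\in\Omega$ and $\mathrm{osc}(\xi,\epsilon)>t\epsilon$. Then $\epsilon<2\Lambda/t$, so the closed cube $Q$ with center $\xi$ and half-side $\varrho=8\sqrt n\,\epsilon$ lies in $\Omega_1$. Let $\zeta$ be uniform on $Q$ and $\bar T=\mathbb E\,T(\zeta)$. Changing one coordinate at a time for $T_h$, and then passing to the limit, gives the Poincaré inequality
$$\mathbb E\|T(\zeta)-\bar T\|\le 2n\varrho\,\mu(Q)/|Q|.$$
If $\omega\in T(\xi_1)$ and $\|\xi_1-\xi\|\le\epsilon$, then $\|\zeta-\xi_1\|\le9n\epsilon$, and monotonicity gives
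$$\langle\omega-\bar T,\zeta-\xi_1\rangle_+\le 9n\epsilon\,\|T(\zeta)-\bar T\|.$$
By symmetry and Jensen's inequality, $\mathbb E\langle v,\zeta-\xi\rangle_+\ge\varrho\|v\|_\infty/4\ge2\epsilon\|v\|$ for every $v$. The left side above therefore has mean at least $\epsilon\|\omega-\bar T\|$. It follows that
$$t\epsilon<\mathrm{osc}(\xi,\epsilon)\le 288\,n^{5/2}\epsilon\,\mu(Q)/|Q|.$$

The Stein–Strömberg inequality [22] states that the centered maximal function over cubes exceeds $u$ on a set of measure at most $c\,n\log n\cdot\mu(\mathbb R^n)/u$. It extends from integrable densities to finite measures by mollification and Fatou's lemma. Taking $u=t/(288n^{5/2})$ completes the proof. ∎

Let $\mathcal A\subset\mathbb R^n\times\mathbb R^n$ be the set of pairs
$$\omega=\big(x,(y_i+2c_i)_i\big),\qquad \theta=\big(\textstyle\sum_iy_i,(c_i)_i\big),$$
where $\|x\|\le2$, $\|x+c_i\|\le3$, and $y_i\in\partial f_i(x+c_i)$. This set is compact and does not depend on $\theta_*$, and $\|\omega\|\le C$ on it. If $(\omega,\theta_*)\in\mathcal A$, then $x$ is stationary for (1). For the difference of any two elements of $\mathcal A$, Assumption 2 gives
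$$\langle\Delta\theta,\Delta\omega\rangle=\sum_i\big(\langle\Delta y_i,\Delta x+\Delta c_i\rangle+2\|\Delta c_i\|^2\big)\ge-2L\|\Pi\Delta\omega\|^2. \tag{3}$$

**Lemma 2.** *Let $p\in(0,1)$ and $M=(C/\delta)^{3m+3}p^{-3}$. With probability at least $1-p$, both of the following hold.*

*(a) For all $(\omega,\theta),(\omega',\theta')\in\mathcal A$,*
$$\|\omega-\omega'\|\le M\big(\|\theta-\theta_*\|+\|\theta'-\theta_*\|+\|\Pi(\omega-\omega')\|\big).$$

*(b) Every $(\omega_*,\theta_*)\in\mathcal A$ has a neighborhood in $\mathcal A$ on which $\|\omega-\omega_*\|\le M\|\theta-\theta_*\|$.*

*Proof.* By (3), the pairs $(\omega,\theta+2L\Pi\omega)$ form a monotone set. Take a maximal monotone extension. Add to it $2L\Pi$ and the normal cone of a ball $B(0,\Lambda)$, with $1\le\Lambda\le C$, that contains all the $\omega$ in its interior. The sum is maximal monotone [23]. Its inverse $T$ has range in $B(0,\Lambda)$, and $\omega\in T(\theta+4L\Pi\omega)$ for every $(\omega,\theta)\in\mathcal A$. Moreover,
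$$\langle\xi-\xi',\omega-\omega'\rangle\ge2L\|\Pi(\omega-\omega')\|^2\qquad\text{if }\omega\in T(\xi),\ \omega'\in T(\xi'). \tag{4}$$

Write $\xi=(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$ and $\theta_*=(u_*,v_*)$. For fixed $v_*$, inequality (4) shows that
$$\psi(u)=u-4L\,\Pi T(u,v_*)$$
is single-valued and 1-Lipschitz on $\mathbb R^m$. Fix $t\ge\Lambda$, and call $\theta_*$ *bad* in either of two cases:

1. There are $u$ and $\epsilon>0$ with $\|\psi(u)-u_*\|\le\epsilon$ and $\mathrm{osc}((u,v_*),\epsilon)>2t\epsilon$.
2. There is $u$ with $\psi(u)=u_*$ at which $\psi$ is not differentiable or $D\psi(u)$ has a singular value at most $1/t$.

*Probability of a bad perturbation.* Let $D=4L\Lambda+3$ and $\Omega=[-D,D]^m\times[-\delta,\delta]^{n-m}$, and take $\mathcal Z$ from Lemma 1. Fix $v_*$ and let $u_*$ range over $[-\delta,\delta]^m$.

In case 1 we have $\epsilon<1$, and hence $B(u,\epsilon)\subset[-D,D]^m$. Every $u_1\in B(u,\epsilon)$ satisfies $\mathrm{osc}((u_1,v_*),2\epsilon)>2t\epsilon$, so the whole ball lies in the slice $\mathcal Z_{v_*}$. Vitali's covering lemma gives a disjoint family of such balls $B(u_j,\epsilon_j)$ with the property that each of the original balls lies in some $B(u_j,5\epsilon_j)$. For that $j$,
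$$\|u_*-\psi(u_j)\|\le\epsilon+\|u-u_j\|\le5\epsilon_j .$$
The points $u_*$ in case 1 thus have outer measure at most $5^m|\mathcal Z_{v_*}|$.

In case 2 we have $u\in[-D,D]^m$, and $|\det D\psi(u)|\le1/t$ whenever the derivative exists. By Rademacher's theorem and the area formula [24], these points $u_*$ have measure at most $(2D)^m/t$.

We show below that (a) and (b) can fail only for bad $\theta_*$. The failure set is a projection of a Borel set, so it is Lebesgue measurable. Integrating over $v_*$ and dividing by $(2\delta)^n$ bounds its probability by $(C/\delta)^{m+1}/t$. When $m=0$, case 2 is empty and the bound follows directly from Lemma 1. Choose $t=(C/\delta)^{m+1}/p$.

*Bounds when $\theta_*$ is not bad.* Let $(\omega,\theta)\in\mathcal A$ and $\xi=\theta+4L\Pi\omega=(u,v)$. Put $\xi_0=(u,v_*)$ and choose $\omega_0\in T(\xi_0)$. For $\epsilon>\|\theta-\theta_*\|$, set
$$\epsilon_0=\max\{\epsilon,\|\psi(u)-u_*\|\}.$$
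Since case 1 is excluded, $\mathrm{osc}(\xi_0,\epsilon_0)\le2t\epsilon_0$. Also $\|\xi-\xi_0\|\le\epsilon$, so (4) gives $L\|\Pi(\omega-\omega_0)\|^2\le t\epsilon\epsilon_0$. The identity
$$\psi(u)-u_*=\Pi(\theta-\theta_*)+4L\Pi(\omega-\omega_0)$$
now gives $\epsilon_0\le\epsilon+4\sqrt{Lt\epsilon\epsilon_0}$, and hence $\epsilon_0\le Ct\epsilon$. We have proved
$$\|\psi(u)-u_*\|\le Ct\|\theta-\theta_*\|,\qquad \mathrm{osc}(\xi_0,\epsilon)\le Ct^2\epsilon. \tag{5}$$

For (a), put $\xi'=\theta'+4L\Pi\omega'$ and let $\epsilon$ decrease to $\|\theta-\theta_*\|+\|\xi-\xi'\|$ in (5). Both $\xi$ and $\xi'$ lie in $B(\xi_0,\epsilon)$, so (a) holds with constant $Ct^2$.

For (b), put $\xi_*=\theta_*+4L\Pi\omega_*=(\hat u,v_*)$, so that $\psi(\hat u)=u_*$. Since case 2 is excluded, $\|u-\hat u\|\le t\|\psi(u)-u_*\|$ for $u$ near $\hat u$. By (5), $\|\xi-\xi_*\|\le Ct^2\|\theta-\theta_*\|$. Excluding case 1 at $\hat u$ gives $\|\omega-\omega_*\|\le2t\|\xi-\xi_*\|$. Thus $M=Ct^3$ works for both claims. ∎

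We now turn to the iteration, with $\sigma\ge2$ so that all subproblems are strongly convex. For $k\ge1$, define
$$w_k=(X^{k+1},Z^k),\qquad d_k=Kw_k,\qquad e_k=Z^k-\beta^{k-1},\qquad r_k=AX^k-BZ^k .$$
Then $\lambda^k-\lambda^{k-1}=\sigma r_k$, and the two minimization steps give
$$g_k:=-K^{T}\lambda^k-\sigma q_k\in\partial\varphi(w_k),\qquad q_k:=(A^{T}d_k,\tau e_k). \tag{6}$$
The $Z$-block of $g_k$ is zero. We denote its other blocks by $g_{k,i}\in\partial\tilde f_i(x_i^{k+1})$. Finally, put
$$s_k=(d_k,\sqrt{\tau\eta}\,e_k),\qquad R_k=\|s_k\|,\qquad S_k=\|s_k-s_{k-1}\|,\qquad \ell_k=\varphi(w_k)+\langle\lambda^k,d_k\rangle .$$
Note that $\|q_k\|\le CR_k$.

**Lemma 3.** *For $k\ge2$ and $\gamma=\min\{1,(2-\eta)/\eta\}$,*
$$\|w_k-w_{k-1}\|+\|r_k\|\le CR_{k-1}, \tag{7}$$
$$R_k^2+\gamma S_k^2\le(1+C/\sigma)R_{k-1}^2, \tag{8}$$
$$\ell_k-\ell_{k-1}\le-\sigma R_k^2+\sigma\langle r_k,d_k+d_{k-1}\rangle+C\sigma R_kS_k+CR_{k-1}^2. \tag{9}$$

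*Proof.* Let $\Delta$ denote the difference between indices $k$ and $k-1$, and write $\Delta w=(\Delta X,\Delta Z)$. The definitions give
$$d_k=r_k+A\Delta X,\qquad d_{k-1}=r_k+B\Delta Z,\qquad \Delta Z=\Delta e+\eta e_{k-1},$$
and $\Delta g=-\sigma(K^{T}r_k+\Delta q)$.

The $Z$-block of the last identity is $B^{T}r_k=\tau\Delta e$. Hence $(2+\tau)\Delta Z=B^{T}d_{k-1}+\tau\eta e_{k-1}$, which bounds $\Delta Z$ and $r_k$. Weak convexity in the $X$-block gives
$$\langle A\Delta X+2r_k-d_{k-1},A\Delta X\rangle\le\|\Delta X\|^2/\sigma\le\tfrac12\|A\Delta X\|^2 .$$
This bounds $\Delta X$ and proves (7).

Next,
$$\begin{aligned}
\|\Delta w\|^2/\sigma\ge-\langle\Delta g,\Delta w\rangle/\sigma&=\langle\Delta d,d_k\rangle+\tau\langle\Delta e,\Delta e+\eta e_{k-1}\rangle\\
&=\tfrac12\big(R_k^2-R_{k-1}^2+\|\Delta d\|^2+\tau(2-\eta)\|\Delta e\|^2\big).
\end{aligned}$$
Together with (7), this proves (8).

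Finally, $\varphi(w_k)-\varphi(w_{k-1})\le\langle g_k,\Delta w\rangle+\frac12\|\Delta w\|^2$, so (6) yields
$$\ell_k-\ell_{k-1}\le\sigma\langle r_k,d_{k-1}\rangle-\sigma\langle q_k,\Delta w\rangle+\tfrac12\|\Delta w\|^2 .$$
Substituting $\langle q_k,\Delta w\rangle=R_k^2-\langle r_k,d_k\rangle+\tau(1-\eta)\langle e_k,\Delta e\rangle$ proves (9). ∎

Call an index $k\ge1$ *confined* if $\|x_i^{k+1}\|\le2$ for all $i$, and call a run confined if all its indices are. Let $\bar x_k$ be the mean of the $x_i^{k+1}$, and let $\bar w_k\in\ker K$ have all blocks equal to $\bar x_k$. Summing differences along paths in $\mathcal G$ gives $\|w_k-\bar w_k\|\le CR_k$. A confined index defines a pair $(\omega_k,\theta_k)\in\mathcal A$ through
$$x=\bar x_k,\qquad c_i=b_i+x_i^{k+1}-\bar x_k,\qquad y_i=g_{k,i}+a/L .$$

**Lemma 4.** *Suppose Lemma 2(a) holds. For confined indices $j$ and $k$,*
$$\|\theta_k-\theta_*\|\le C\sigma R_k, \tag{10}$$
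$$|\ell_k-\tilde F(\bar x_k)|\le C(R_k+\sigma R_k^2), \tag{11}$$
$$|\langle\lambda^j-\lambda^k,d_k\rangle|\le CM\big(\sigma R_j+\sigma R_k+\|w_j-w_k\|\big)R_k. \tag{12}$$

*Proof.* Pairing (6) with vectors in $\ker K$ gives $\|\sum_ig_{k,i}\|\le C\sigma R_k$, which implies (10).

We have $d_k=K(w_k-\bar w_k)$, $K^{T}\lambda^k=-g_k-\sigma q_k$, and $\|g_k\|\le C$. Hence $|\langle\lambda^k,d_k\rangle|\le C(1+\sigma R_k)R_k$. Lipschitz continuity gives $|\varphi(w_k)-\tilde F(\bar x_k)|\le CR_k$, and (11) follows.

In the same way, the left side of (12) is at most $C(\|g_j-g_k\|+\sigma\|q_j-q_k\|)R_k$. Since $\|g_j-g_k\|\le\|\omega_j-\omega_k\|+2\|\theta_j-\theta_k\|$, Lemma 2(a) and (10) prove (12). ∎

**Lemma 5.** *Suppose Lemma 2(a) holds. There are $J=\lceil CM\rceil$ and $\kappa=CJ^2$ such that, for $\sigma\ge C\kappa$, every $k\ge1$ satisfies*
$$R_j\le2R_k,\qquad \|w_j-w_k\|\le CJR_k\qquad(k\le j\le k+J). \tag{13}$$
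*If $k$ and $k+J$ are confined, then $\Phi_k=\ell_k+\kappa\sigma R_k^2$ satisfies*
$$\Phi_{k+J}\le\Phi_k-\tfrac12\sigma JR_k^2. \tag{14}$$

*Proof.* The bounds (13) follow from (7), (8), and $\sigma\ge CJ$.

Let $\Sigma=\sum_{j=k+1}^{k+J}S_j$. Throughout the window, $\|s_j-s_k\|\le\Sigma$. For $k<j\le k+J$, it follows that
$$R_j^2\ge R_k^2-2R_k\Sigma,\qquad \langle r_j,d_j+d_{j-1}\rangle\le2\langle r_j,d_k\rangle+CR_k\Sigma .$$
When (9) is summed over the window, the dual increments telescope:
$$\ell_{k+J}-\ell_k\le-\sigma JR_k^2+2\langle\lambda^{k+J}-\lambda^k,d_k\rangle+C\sigma JR_k\Sigma+CJR_k^2 .$$
By (12), (13), and $J\le\sigma$, the second term is at most $C_1M\sigma R_k^2$, with $C_1\le C$ independent of $J$. Choose $J=\lceil8C_1M\rceil$.

The third term is at most $\frac18\sigma JR_k^2+C\sigma J^2\sum_jS_j^2$. Summing (8) gives
$$0\le\gamma\sum_jS_j^2\le R_k^2-R_{k+J}^2+CJR_k^2/\sigma .$$
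For every $\kappa\ge CJ^2$, we conclude that
$$\Phi_{k+J}-\Phi_k\le-\tfrac34\sigma JR_k^2+C\kappa JR_k^2 .$$
This is (14) when $\sigma\ge C\kappa$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, fix $\eta\in(0,2)$ and $p\in(0,1)$, and put*
$$\sigma_*=(C/\delta)^{6m+7}\,p^{-6}.$$
*With probability at least $1-p$, the following hold simultaneously for all $\sigma\ge\sigma_*$ and $\tau\in[0,2]$.*

*(i) In every confined run, $(X^k,Z^k,\lambda^k)$ converges with error $O(e^{-k/(\sigma_*\sigma)})$, where the implied constant may depend on the run. All $x_i^k$ and $z_e^k$ tend to the same stationary point $x^*$ of $\tilde F$.*

*(ii) Suppose $F(x)\ge F(0)+8NL\delta$ whenever $\|x\|=1$. Then the run started from $Z^0=\beta^0=0$ and $\lambda^0=0$ is confined. It also satisfies*
$$\sum_{k\ge1}\Big(\big\|\textstyle\sum_ig_{k,i}\big\|^2+\sigma^2\|w_k-\bar w_k\|^2\Big)\le C\sigma .$$

*(iii) If, in addition, $m=0$, then this run satisfies $\max_i\|x_i^k-x^*\|\le\sigma e^{-k/(\sigma_*\sigma)}$ for every $k\ge2$. With $\sigma=\sigma_*$, every agent is within $\epsilon\in(0,1)$ of a minimizer after $\sigma_*^2\log(\sigma_*/\epsilon)$ rounds.*

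*Proof.* Work on the event of Lemma 2. The constant in $\sigma_*$ is chosen so that $\sigma_*\ge C\kappa/\delta$. Note that $\kappa\ge J^2\ge M^2\ge\delta^{-2}$. Take the constant in $\kappa$ large enough that (11) and $R_k\le\sigma^{-1}+\sigma R_k^2$ imply
$$\Phi_k\ge\tilde F(\bar x_k)-C/\sigma+\tfrac12\kappa\sigma R_k^2 \tag{15}$$
at every confined index. Let $\mathcal K=\{1,1+J,1+2J,\dots\}$.

*(i)* By (14) and (15), $\sum_{k\in\mathcal K}R_k^2$ is finite, so $R_k\to0$ by (13). Hence $\theta_k\to\theta_*$, and Lemma 2(a) with (7) gives $\omega_{k+1}-\omega_k\to0$.

Let $\omega_*$ be a cluster point of $(\omega_k)$. Then $(\omega_*,\theta_*)\in\mathcal A$, so the first block $x^*$ of $\omega_*$ is stationary. By Lemma 2(b), there is $\varrho>0$ such that, for all large $k$,
$$\|\omega_k-\omega_*\|\le\varrho\quad\Longrightarrow\quad\|\omega_k-\omega_*\|\le M\|\theta_k-\theta_*\|\le\varrho/2 .$$
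Since its steps tend to zero, the sequence eventually stays in this neighborhood. Let $w^*$ have all blocks equal to $x^*$. For all large $k$,
$$\|w_k-w^*\|\le CM\sigma R_k. \tag{16}$$

By (11) and (14), $D_k=\Phi_k-\tilde F(x^*)$ decreases to zero along $\mathcal K$. Weak convexity, (6), and $Kw^*=0$ give
$$\ell_k-\tilde F(x^*)\le C\sigma R_k\|w_k-w^*\|+\tfrac12\|w_k-w^*\|^2 .$$
Thus (16) implies $D_k\le CM^2\sigma^2R_k^2$. For large $k\in\mathcal K$, inequality (14) now gives
$$D_{k+J}\le\Big(1-\frac J{CM^2\sigma}\Big)D_k,\qquad R_k^2\le2D_k/\sigma. \tag{17}$$
With (13), this yields $R_k=O(e^{-k/(\sigma_*\sigma)})$. The same rate follows for $w_k$ from (16), and for $\lambda^k$ from $\|\lambda^{k+1}-\lambda^k\|\le C\sigma R_k$.

*(ii)* The subgradients of $\tilde f_i$ at zero have norm at most 2, and each $x_i$-subproblem is $(\sigma-1)$-strongly convex. The first two iterations therefore give $\|w_1\|+R_1\le C/\sigma$. Consequently,
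$$\Phi_1\le\tilde F(0)+C\kappa/\sigma\le\tilde F(0)+\delta .$$

We prove by induction on $k\in\mathcal K$ that all indices up to $k$ are confined, $\|\bar x_k\|<1$, and $\Phi_k\le\Phi_1$. Suppose this holds at $k$. Since $\tilde F$ is $C$-Lipschitz on $B(0,2)$, inequality (15) gives $JR_k\le C/\sqrt\sigma$. By (13), $\|w_j-\bar w_k\|\le\delta$ for $k\le j\le k+J$. These indices are therefore confined, and (14) and (15) give
$$\Phi_{k+J}\le\Phi_1,\qquad \tilde F(\bar x_{k+J})\le\tilde F(0)+2\delta .$$
If $\|\bar x_{k+J}\|\ge1$, this point is within $\delta$ of the unit sphere. On $B(0,2)$, the function $F$ is $L$-Lipschitz and $|\tilde F-F|\le2NL\delta$. We would obtain $\tilde F(\bar x_{k+J})\ge\tilde F(0)+3NL\delta$, a contradiction. This completes the induction.

Summing (14) and using (13) and (15) gives $\sigma\sum_kR_k^2\le C$. The stated bound follows from (10) and $\|w_k-\bar w_k\|\le CR_k$.

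*(iii)* When $m=0$, Lemma 2(a) gives (16) for every $k$. Hence (17) holds on all of $\mathcal K$, and $D_1\le C$. It follows that
$$\|w_k-w^*\|\le CM\sqrt\sigma\,e^{-k/(CM^2\sigma)} .$$
The claim follows because $\sigma\ge\sigma_*\ge CM^2$. ∎

**Corollary 1.** *Let $f_1,\dots,f_L$ be any finite weakly convex functions on a connected network, and fix $x_0$, $\tau$, and $\eta$. For Lebesgue-almost every $(a,b_1,\dots,b_L)$ such that $\tilde F$ is coercive, MADM started from $z_e^0=\beta_e^0=x_0$ and $\lambda^0=0$ converges R-linearly to a stationary point of $\tilde F$ for every sufficiently large fixed penalty.*

*Proof.* Fix a perturbation $\theta_0$ for which the sum is coercive, and absorb it into the nominal functions. Choose a sphere centered at $x_0$ on which the sum exceeds its value at $x_0$. Rescale as in the Remark so that this becomes the unit sphere. For small $\delta$, Theorem 1(i)–(ii) applies on a neighborhood of $\theta_0$. Letting $p\to0$ proves the claim almost everywhere in that neighborhood. Countably many such neighborhoods cover all the perturbations in question. ∎

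## V. Lower bound example

The following construction shows that no uniform threshold can be polynomial in $m$.

**Theorem 2.** *Fix $\tau\in[0,2]$ and $\eta\in(0,2)$. There is $c>0$ with the following property. Let $L=2$, $m=N\ge5$, $\delta\le c/N$, and*
$$1/c\le\sigma\le c\,(c/\delta)^{(N-4)/24}.$$
*Then there are $f_1,f_2$ satisfying Assumption 2 such that, for every $\theta_*\in[-\delta,\delta]^n$, MADM has a confined run in which $\|x_1^k-x_2^k\|$ is a positive constant.*

*Proof.* Implied constants in this proof do not depend on $N$, $\delta$, or $\sigma$.

*Step 1: a rotating run.* For $y=(u,v)\in\mathbb C^2\cong\mathbb R^4$ and $0<\alpha\le1$, let
$$f^0_{1,2}(y)=|v\mp\alpha u|-\tfrac12|u|^2 .$$
On the kink $v=\pm\alpha u$, the subgradients are $(\mp\alpha\nu-u,\nu)$ with $|\nu|\le1$. For small $\phi>0$, put
$$\chi=1-e^{-\mathrm i\phi},\qquad D=\eta+(1-\eta)\chi,\qquad z=\frac{2D}{2D+\tau\chi^2},\qquad \Gamma=\chi z\Big(1+\frac\tau{2D}\Big).$$
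Consider the sequences obtained by multiplying the following vectors by $\varepsilon e^{\mathrm ik\phi}$:
$$x_{1,2}=(1,\pm\alpha),\qquad z_e=(z,0),\qquad \beta_e=\Big(\frac{\eta z}D,0\Big),\qquad \lambda_{1,2}=\sigma\Big(\frac{\tau\chi z}{2D},\pm\frac\alpha\chi\Big).$$
Substitution verifies the $Z$-, $\beta$-, and $\lambda$-updates. The $X$-update requires
$$-\sigma\varepsilon e^{\mathrm ik\phi}(\Gamma,\pm\alpha/\chi)\in\partial f^0_{1,2}(x^k_{1,2}).$$
For small $\varepsilon>0$, this holds if $\alpha^2/\chi+\Gamma=1/\sigma$. Since $1/\chi=\frac12-\frac{\mathrm i}2\cot(\phi/2)$, the imaginary and real parts of this equation read
$$\alpha^2=2\tan(\phi/2)\,\mathrm{Im}\,\Gamma=\Big(1+\frac\tau{2\eta}\Big)\phi^2+O(\phi^3),$$
$$\frac1\sigma=\frac{\alpha^2}2+\mathrm{Re}\,\Gamma=\Big(1+\frac\tau{2\eta^2}\Big)\phi^2+O(\phi^3).$$
By continuity, every large $\sigma$ arises in this way, with $\alpha^2$ of order $1/\sigma$.

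*Step 2: small perturbations.* Perturb $f_1^0,f_2^0$ as in (1), with entries at most $c_0\alpha^2$. The two kinks then meet at a point of norm $O(c_0\alpha)$. Stationarity there requires $\alpha(\nu_2-\nu_1)$ and $\nu_1+\nu_2$ to take prescribed values of order $c_0\alpha$. For a small absolute $c_0$, the solution has $|\nu_i|<1$, and it gives a fixed point of MADM. The update relations are affine as long as the agents remain on their kinks with $|\nu_i|\le1$. Adding the sequences of Step 1, with small $\varepsilon$, to this fixed point therefore gives a run.

*Step 3: cancelling an arbitrary perturbation.* The perturbation of the four coordinates $y$ lies in $[-\delta,\delta]^{12}$. Choose a $c_0\alpha^2$-net $\{\theta^{(j)}\}$ of this cube with $O(\sigma^{12})$ points. Put $\varrho=\sqrt\delta$. The unit ball of $\mathbb R^{N-4}$ contains at least $(4\varrho)^{-(N-4)}$ points $h_j$ at mutual distance at least $4\varrho$. The upper bound on $\sigma$ lets us assign one of them to each net point.

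Let $\pi_j$ be a standard radial cutoff that equals 1 on $B(h_j,\varrho)$ and vanishes outside $B(h_j,2\varrho)$. Define
$$(\hat a(h),\hat b_1(h),\hat b_2(h))=\sum_j\pi_j(h)\,\theta^{(j)},\qquad W(h)=\tfrac12\sum_j\pi_j(h)\|h-h_j\|^2,$$
$$f_i(y,h)=f_i^0\big(y-\hat b_i(h)\big)+\tfrac12\langle\hat a(h),y\rangle+W(h).$$
The first and second derivatives of $\hat a$, $\hat b_i$, and $W$ are $O(1)$. Multiply $f_i$ by a smooth nonnegative radial cutoff that equals 1 on $B(0,4)$ and vanishes outside $B(0,5)$. The resulting functions are $c_1$-Lipschitz and $c_1$-weakly convex for an absolute $c_1\ge1$.

Given $\theta_*$, choose the net point $\theta^{(j)}$ nearest to its $y$-part. Since $\sqrt N\delta$ is small compared with $\varrho$, the perturbed functions separate in $y$ and $h$ for $\|y\|\le1$ and $h\in B(h_j,\varrho/2)$. Their $h$-parts are quadratics whose sum is stationary within $O(\sqrt N\delta)$ of $h_j$. Their $y$-parts are as in Step 2. Hold the $h$-components at their fixed point, and use the run of Step 2 for the $y$-components. The subproblems are strongly convex, so their optimality conditions identify this sequence as the MADM run. It is confined, and $\|x_1^k-x_2^k\|=2\alpha\varepsilon$.

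To satisfy Assumption 2, perform the construction with $c_1\delta$ and $c_1\sigma$, and then divide the functions by $c_1$. ∎

With $\eta=1$ and $\tau=1/2$, these bounded runs meet all the hypotheses of [1, Theorem 1]. That statement therefore fails on an open set of perturbations.

## VI. Conclusions

Decentralized ADMM and MADM with a sufficiently large constant penalty converge linearly on almost every coercive weakly convex problem. Under random perturbations, the penalty can be fixed in advance from the scale of the problem and the noise level. The threshold is polynomial in the network size for fixed $m$, and its exponential dependence on $m$ is unavoidable. For convex problems, the full smoothed round complexity is polynomial.

The exponents have not been optimized, and the threshold is not intended as a practical tuning rule. Two questions remain open here: how long a non-convex run can take to enter its linear phase, and whether Corollary 1 holds with the linear perturbation alone.
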